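# The Cost of Missing Experiments in Data-Ensemble LQ Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much performance is lost when the finite-horizon linear quadratic (LQ) controller of an unknown linear time-varying (LTV) system is learned from too few experiments. With $n$ states and $m$ inputs, existing data-ensemble methods use $n+m$ noise-free experiments. We measure a method by the ratio of its expected cost to the optimal cost, in the worst case over plants, weights and initial states, the initial state being revealed only after the experiments. For $l<n+m$ experiments, the best ratio over all adaptive and randomized methods is exactly
$$\frac{m-n-1}{l-2n-1}\quad\text{if } l\ge 2n+2,$$
and it is infinite otherwise. For deterministic methods it is infinite for every $l<n+m$. Thus no experiment can be saved when $m\le n+2$, while a large fraction can be saved when $m\gg n$. We also study well-conditioned plants with $m=n$, identity weights, $\|A(k)\|\le a$ and $\|B(k)-I\|\le 1/2$, where $a$ exceeds an absolute constant. With $n+r$ experiments, $0\le r<n$, and horizon $N$, the minimax cost is $a^{\Theta(h)}$ whenever $h=\min\{N,n/r\}\ge2$. The exponent is asymptotic to $2h$ as $a$ and $h$ grow. On this class, $n+1$ experiments are necessary and sufficient for a cost bound independent of the horizon.

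## 1. Introduction

A single trajectory of an LTV system shows the dynamics at each time along only one direction. Data-driven control of such systems therefore relies on an ensemble of repeated experiments, and the size of the ensemble is the basic measure of sample efficiency. Vahedi Noori and Babazadeh [1] formulate the finite-horizon LQ problem as one semidefinite program built from $n+m$ experiments. They compare this with $(n+m)(n+m+1)/2$ experiments for the Q-function method of [2]. The covariance-based design of [3] also uses $n+m$. This is the number needed to identify the plant, so it is natural to ask whether a controller can be learned from fewer, and at what price.

The closest earlier results concern linear time-invariant (LTI) systems on an infinite horizon. Van Waarde et al. [4] show that, outside a degenerate case, data determine the optimal gain only if they determine the plant, although stabilization can require less. Van Waarde and Mesbahi [5] characterize when a given data set certifies a given cost level. They note that at least $n$ samples are needed, and they observe numerically that the cost falls steeply as the number of samples grows from $n$ to $n+m$. They do not give a law for this trade-off. Shortest experiments for identification are studied in [6]. Exponential lower bounds are known when the cost of exploration is counted [7], and for noisy underactuated systems [8]. In our setting exploration is free and there is no noise.

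The main difficulty is that a rank argument does not bound performance. A method may randomize, adapt each experiment to earlier outcomes, and return a nonlinear controller that enters directions it has never tested. A lower bound has to cover all of these possibilities.

Our contributions, all for noise-free state measurements, are the following.

(i) We give an open-loop design that excites a random input subspace. With $2n+2\le l<n+m$ experiments, its expected cost is at most $(m-n-1)/(l-2n-1)$ times the optimum, for every plant, horizon, choice of weights and initial state.

(ii) We prove that no method has a smaller worst-case ratio, even for identity weights. For all other $l<n+m$, no finite ratio is possible. Deterministic methods need all $n+m$ experiments.

(iii) For well-conditioned plants with $m=n$ and a sufficiently large norm bound $a$, we show that the minimax cost with $n+r$ experiments is exponential in $\min\{N,n/r\}$, and we find the exponent asymptotically.

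Several tools are borrowed. The upper bound in (i) is an inverse-moment calculation of the kind used for random orthonormal sketches in least squares. Epperly and Webber [9] prove that those sketches are minimax among embeddings for the sketch-and-solve algorithm. Our lower bound ranges over all adaptive procedures, and it must also show that $n$ experiments are entirely consumed by the state directions. Conditioning a random matrix on adaptive queries is standard [7, 10, 11]. The proof of (iii) combines a Riccati recursion with random parameters, as in [12], with a volume argument in the spirit of data-rate theorems [13].

Section 2 states the problem. Section 3 presents the design, and Section 4 proves that it is minimax. Section 5 treats well-conditioned plants, and Section 6 gives comparisons and examples. Appendix A collects elementary Gaussian facts.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $M^\dagger$ for the pseudoinverse and $e_j$ for the coordinate vectors. For $M\succeq0$, the eigenvalues are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\pi_j(M)=\lambda_1(M)\cdots\lambda_j(M)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

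## 2. Problem setup

Consider the system and cost
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad x(0)=x_0,$$
$$J=x^T(N)Q_fx(N)+\sum_{k=0}^{N-1}\big[x^T(k)Q(k)x(k)+u^T(k)R(k)u(k)\big].$$
Here $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $N\ge1$, $Q(k),Q_f\succeq0$ and $R(k)\succ0$. A discount factor, as in [1], can be absorbed into the weights. Let $J^*(x_0)$ be the optimal cost when the plant is known.

A *design with $l$ experiments* knows the dimensions, the horizon and the weights, and has a random seed. It runs the plant $l$ times. Every initial state and input in these runs is a Borel function of the seed and of all earlier observations. The design then controls the same plant from an initial state $x_0$ that was not announced beforehand. In this last run, $u(k)$ is a Borel function of the seed, the data and $x(0),\dots,x(k)$. Only the cost $J(x_0)$ of the last run is counted.

A design *has ratio $\rho$* if
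$$\mathbb E\,J(x_0)\le\rho\,J^*(x_0)\quad\text{for every plant and every }x_0,\tag{1}$$
where the expectation is over the seed. It is *deterministic* if it does not use the seed.

**Problem 1.** Find the smallest ratio that can be achieved with $l$ experiments for all weights.

We will show that the answer, for every horizon, is
$$\rho_l=\begin{cases}1,& l\ge n+m,\\[2pt] \dfrac{m-n-1}{l-2n-1},& 2n+2\le l<n+m,\\[6pt] \infty,&\text{otherwise.}\end{cases}\tag{2}$$

The lower bounds use the following reduction. Each observed transition is the product of the unknown matrix at that time with a vector known to the design. We may instead *query* the normalized component of this vector orthogonal to the earlier vectors used at the same time index, skipping the query if the component is zero. The original observation is recovered by linearity.

After extra queries are added at the end, a design with $l\le n+m$ experiments is simulated by exactly $l$ adaptive orthonormal queries per time index. This can be done in any fixed coordinates on $\mathbb R^{n+m}$. We write $\mathcal D$ for the $\sigma$-field generated by the seed and all the answers.

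## 3. Data-ensemble design on random input subspaces

This section constructs a design with $l=n+r$ experiments, where $1\le r\le m$. It learns a subsystem with $r$ inputs exactly and uses only those inputs afterwards.

**Algorithm 1.**

1. Draw independent, uniformly distributed matrices $S_k\in\mathbb R^{m\times r}$ with orthonormal columns.
2. For $j=1,\dots,l$, run the plant from $x_j(0)$ with inputs $u_j(k)=R(k)^{-1/2}S_kw_j(k)$. All the vectors $x_j(0)$ and $w_j(k)$ are independent and standard Gaussian.
3. Let $X_k$ have columns $x_j(k)$, and let $D_k$ have columns $(x_j(k),w_j(k))$. Put $\hat E_k=X_{k+1}D_k^\dagger$.
4. Starting from $P(N)=Q_f$, compute
$$G(k)=\operatorname{diag}(Q(k),I_r)+\hat E_k^TP(k+1)\hat E_k,$$
$$P(k)=G_{11}(k)-G_{12}(k)G_{22}^{-1}(k)G_{12}^T(k).$$
5. Return the feedback $u(k)=-R(k)^{-1/2}S_kG_{22}^{-1}(k)G_{12}^T(k)x(k)$.

Let $J_S(x_0)$ be the least cost over input sequences with $u(k)\in\operatorname{range}(R(k)^{-1/2}S_k)$ for all $k$.

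**Lemma 1.** *For every plant, Algorithm 1 almost surely achieves $J(x_0)=J_S(x_0)$ for all $x_0$.*

*Proof.* Condition on the $S_k$, and consider the reduced plant $[A(k)\;\;B(k)R(k)^{-1/2}S_k]$ with input $w$. Let $\mathcal V_k$ be the subspace of states that it can occupy at time $k$, over all initial states and inputs.

The columns of $D_k$ are independent centered Gaussian vectors with support $\mathcal V_k\times\mathbb R^r$. This space has dimension at most $l$, so they span it almost surely. Hence $\hat E_k$ agrees with the reduced plant on it. By induction on $k$, the two models have the same trajectories. Step 4 is the Riccati recursion for $\hat E_k$, and $u^TR(k)u=|w|^2$. ∎

**Theorem 1.** *Suppose that $\rho_l<\infty$. For all weights and horizons, Algorithm 1 with $r=\min\{l-n,m\}$ has ratio $\rho_l$.*

*Proof.* If $r=m$, then $J_S=J^*$. So assume $n+2\le r<m$, and change input coordinates so that $R(k)=I$. Fix $x_0$, and let $u^*(k)$ be the optimal inputs. We replace each of them by an input $\tilde u(k)\in\operatorname{range}S_k$ with the same effect on the state.

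Let $p=\operatorname{rank}B(k)\le n$. If $p=0$, take $\tilde u(k)=0$. Otherwise, let the columns of $O\in\mathbb R^{m\times p}$ be an orthonormal basis of the row space of $B(k)$, and set
$$y=O^Tu^*(k),\qquad \tilde u(k)=S_k(O^TS_k)^\dagger y.$$
Almost surely, $B(k)\tilde u(k)=B(k)u^*(k)$ and $|\tilde u(k)|^2=y^T(O^TS_kS_k^TO)^{-1}y$.

Let $C=[C_1\;C_2]$ be a $p\times m$ standard Gaussian matrix, where $C_1$ has $r$ columns. By rotation invariance, $O^TS_kS_k^TO$ has the law of
$$(CC^T)^{-1/2}C_1C_1^T(CC^T)^{-1/2}.$$
The inverse of this matrix has trace $p+\operatorname{tr}(C_2^T(C_1C_1^T)^{-1}C_2)$. By Lemma A2, the mean of the trace is $p+p(m-r)/(r-p-1)$. The law is invariant under orthogonal conjugation, so the mean of the inverse is a multiple of the identity. Therefore
$$\mathbb E|\tilde u(k)|^2=\Big(1+\frac{m-r}{r-p-1}\Big)|y|^2\le\frac{m-n-1}{r-n-1}\,|u^*(k)|^2.$$
The state trajectory is unchanged. Summing over $k$ gives $\mathbb EJ_S(x_0)\le\rho_lJ^*(x_0)$, and Lemma 1 completes the proof. ∎

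## 4. Minimax optimality among all adaptive designs

### 4.1. Lower bound for LTV systems

An adaptive design could try to use one experiment for two purposes, probing a new state direction and a new input direction together. We show that (1) rules this out in the limit. An initial state might be one that the plant sends to zero unaided, and the controller must then apply almost no input. To recognize such states, the design has to learn the free response in all $n$ directions. We then show that the remaining queries do no better than a fixed input subspace.

**Theorem 2.** *Let $N\ge1$ and $l<n+m$, and let all weights be identity matrices. If a design with $l$ experiments has a finite ratio $\rho$, then it is not deterministic, $l\ge2n+2$, and*
$$\rho\ge\frac{m-n-1}{l-2n-1}.$$

*Proof.* Let $p=\min\{n,m\}$. Let $\Gamma=[F\;H]$ be a $p\times(n+m)$ standard Gaussian matrix independent of the seed, where $F$ has $n$ columns. For $\tau\ge1$, take
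$$A(0)=\tau^2\begin{bmatrix}F\\0\end{bmatrix},\qquad B(0)=\tau\begin{bmatrix}H\\0\end{bmatrix},$$
and $A(k)=0$, $B(k)=0$ for $k\ge1$. In the coordinates $(\tau x,u)$, the experiments are queries to $\Gamma$. Let $Z\in\mathbb R^{(n+m)\times l}$ contain the orthonormal queries, and put
$$Y=\Gamma Z,\qquad d(z)=|(I-ZZ^T)z|.$$
By Lemma A1, for any $\mathcal D$-measurable $z$, the conditional law of $\Gamma z$ given $\mathcal D$ is
$$\mathcal N\big(YZ^Tz,\;d(z)^2I_p\big).\tag{3}$$

Let $u_j$ be the first input that the design applies from $x_0=e_j/\tau$, and put $z_j=(e_j,u_j)$. These vectors are $\mathcal D$-measurable. We bound $J^*$ by using either the first input $-H^\dagger Fe_j$, which makes $x(1)=0$, or the zero input. Then (1) gives
$$\mathbb E\big[\,|u_j|^2+\tau^2|\Gamma z_j|^2\,\big|\,\Gamma\big]\le\rho\Big(\tau^{-2}+\min\big\{|H^\dagger Fe_j|^2,\ \tau^2|Fe_j|^2\big\}\Big).\tag{4}$$
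Unless stated otherwise, limits below are in probability as $\tau\to\infty$.

*(i) The controller stays near the queried subspace.* The right side of (4) is at most $\rho(1+|H^\dagger Fe_j|^2)$, which is almost surely finite and does not depend on $\tau$. The conditional Markov inequality gives $\Gamma z_j\to0$. By (3), for every $\delta>0$,
$$\mathbb P\big(d(z_j)\ge\delta,\ |\Gamma z_j|\le\delta^2\big)\le\delta.$$
Thus $\limsup\mathbb P(d(z_j)\ge\delta)\le\delta$ for every $\delta>0$, and so $d(z_j)\to0$.

*(ii) The queried subspace nearly contains every state direction.* Put $\zeta_j=(e_j,0)$ and $d_j=d(\zeta_j)\le1$. Note that $\Gamma\zeta_j=Fe_j$. Integrating (4) over the event $|Fe_j|\le\eta$ gives
$$\mathbb E\left[|u_j|^2\,\frac{\mathbb P(|Fe_j|\le\eta\mid\mathcal D)}{\mathbb P(|Fe_j|\le\eta)}\right]\le\rho(\tau^{-2}+\tau^2\eta^2).\tag{5}$$
Fix $\tau$ and let $\eta\downarrow0$. Where $d_j>0$, the quotient tends to the ratio of the two Gaussian densities at the origin. By (3) and Fatou's lemma,
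$$\mathbb E\left[|u_j|^2\,\mathbf 1_{\{d_j>0\}}\,d_j^{-p}\exp\Big(-\frac{|YZ^T\zeta_j|^2}{2d_j^2}\Big)\right]\le\frac{\rho}{\tau^2}.$$

On the event $\mathcal A_\delta=\{d_j\ge\delta,\ \|\Gamma\|\le1/\delta\}$, the factor multiplying $|u_j|^2$ is at least $\exp(-1/(2\delta^4))$. Hence $u_j\mathbf 1_{\mathcal A_\delta}\to0$. Since $d_j\le d(z_j)+|u_j|$, step (i) gives $\mathbb P(\mathcal A_\delta)\to0$. As $\delta$ is arbitrary, $d_j\to0$.

Let $Z_x$ consist of the first $n$ rows of $Z$. The matrix $I_n-Z_xZ_x^T$ is positive semidefinite with trace $\sum_jd_j^2$. Consequently,
$$Z_xZ_x^T\to I_n.\tag{6}$$
In particular, $l\ge n$. Write $r=l-n$, so that $0\le r<m$.

*(iii) Adaptation does not change the limiting law of the learned input Gramian.* Write $\Gamma ZZ^T=[\hat F\;\hat H]$. Then
$$\hat F=YZ_x^T,\qquad \hat H\hat H^T=YY^T-\hat F\hat F^T.$$
Let $y_t$ and $b_t$ be the $t$-th columns of $Y$ and $Z_x$. Given the seed and $y_1,\dots,y_{t-1}$, the vector $b_t$ is fixed and $y_t$ is standard Gaussian.

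Fix a real $p\times n$ matrix $\Theta$ and a real symmetric $p\times p$ matrix $\Psi$. Put $\Omega=(I-\mathrm i\Psi)^{-1}$. For standard Gaussian $y$ and real $v$, diagonalizing $\Psi$ gives
$$\mathbb E\exp\big(\mathrm iv^Ty+\tfrac{\mathrm i}2y^T\Psi y\big)=\varphi(\Psi)\exp\big(-\tfrac12v^T\Omega v\big),$$
where $\varphi(\Psi)$ does not depend on $v$. Apply this conditionally with $v=\Theta b_t$, for $t=l,\dots,1$. The result is
$$\mathbb E\exp\Big(\mathrm i\operatorname{tr}(\Theta^T\hat F)+\tfrac{\mathrm i}2\operatorname{tr}(\Psi YY^T)+\tfrac12\operatorname{tr}(\Theta^T\Omega\Theta Z_xZ_x^T)\Big)=\varphi(\Psi)^l.$$

The integrand is bounded uniformly in $\tau$, because $\|Z_x\|\le1$. By (6), the characteristic function of $(\hat F,YY^T)$ therefore converges to
$$\varphi(\Psi)^l\exp\big(-\tfrac12\operatorname{tr}(\Theta^T\Omega\Theta)\big).$$
This is its exact value for the fixed choice $Z_x=[I_n\;0]$. By Lévy's continuity theorem,
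$$(\hat Fe_1,\ \hat H\hat H^T)\ \text{ converges in distribution to }\ (g,\ CC^T),\tag{7}$$
where $g\in\mathbb R^p$ and $C\in\mathbb R^{p\times r}$ are independent and standard Gaussian.

*(iv) Comparison of input energies.* By step (i),
$$\hat Fe_1+\hat Hu_1=\Gamma z_1-\Gamma(I-ZZ^T)z_1\to0.$$
For every $\delta>0$ we also have
$$|u_1|^2\ge(\hat Hu_1)^T(\hat H\hat H^T+\delta I)^{-1}(\hat Hu_1).$$
By (7), the right side converges in distribution to $g^T(CC^T+\delta I)^{-1}g$.

For $q\ge p$, let $\beta_q$ be a ratio $\chi^2_p/\chi^2_{q-p+1}$ of independent chi-square variables. For $q<p$, let $\beta_q=\infty$. By Lemma A2, $g^T(CC^T+\delta I)^{-1}g$ increases to a copy of $\beta_r$ as $\delta\downarrow0$, and $|H^\dagger Fe_1|^2$ is a copy of $\beta_m$. The portmanteau theorem and monotone convergence give
$$\liminf_{\tau\to\infty}\mathbb E|u_1|^{2\alpha}\ge\mathbb E\beta_r^\alpha\qquad(\alpha>0).$$

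For $0<\alpha\le1$, inequality (4) and Jensen's inequality give $\mathbb E|u_1|^{2\alpha}\le\rho^\alpha\,\mathbb E(\tau^{-2}+\beta_m)^\alpha$. Hence
$$\mathbb E\beta_r^\alpha\le\rho^\alpha\,\mathbb E\beta_m^\alpha\qquad(0<\alpha\le1).\tag{8}$$
For a deterministic design, (4) is a pointwise bound on $|u_1|^2$, so (8) holds for every $\alpha>0$.

The moment $\mathbb E\beta_q^\alpha$ is finite exactly when $\alpha<(q-p+1)/2$. Take
$$\alpha_0=\max\{1/4,\ (r-p+1)/2\}.$$
Since $m\ge p$ and $m>r$, the left side of (8) is infinite at $\alpha_0$ and the right side is finite. Thus the design is not deterministic, and $\alpha_0>1$, which means $r\ge p+2$. It follows that $m>p$, so $p=n$ and $l\ge2n+2$. Finally, (8) with $\alpha=1$ reads
$$\frac n{r-n-1}\le\rho\,\frac n{m-n-1},$$
which is the claimed bound. ∎

Theorems 1 and 2 establish (2). Inverting that formula gives the exact sample complexity.

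**Corollary 1.** *For $1\le\rho<\infty$, the least number of experiments with which ratio $\rho$ can be achieved for all weights is*
$$n+m\quad\text{if } m\le n+2,\qquad\qquad 2n+1+\Big\lceil\frac{m-n-1}{\rho}\Big\rceil\quad\text{if } m\ge n+3.$$

**Remark 1.** The proof uses (1) separately in each coordinate direction. The upper bound also holds for a cost summed over several initial states, but we do not claim the lower bound for that weaker criterion.

### 4.2. Special case: LTI systems

Suppose that the plant is known to be time-invariant and the weights are constant. Let $l$ now count individual transitions, with resets allowed.

**Corollary 2.** *For every $N\ge1$, the best worst-case ratio over LTI plants and constant weights is again $\rho_l$. With identity weights, no deterministic design with $l<n+m$ transitions has a finite ratio.*

*Proof.* For the upper bound, use one matrix $S$ at all times and identify the reduced plant from $n+r$ transitions. The proof of Theorem 1 did not use independence of the $S_k$.

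For the lower bound, repeat $A(0)$ and $B(0)$ at all times in the proof of Theorem 2. Only the cost of the zero input changes. It is now at most
$$\tau^{-2}+\tau^2|Fe_j|^2\sum_{k<N}\|A(0)\|^{2k}.$$
The other columns of $F$ are independent of $Fe_j$ and have moments of all orders. So, for fixed $\tau$, the right side of (5) becomes $\rho(\tau^{-2}+O(\eta^2))$. The rest of the proof is unchanged. ∎

A single trajectory with $l+1$ state samples is a special case. For guarantees over all LTI plants, the length $n+m+1$ in [1] therefore cannot be reduced deterministically, nor by any method when $m\le n+2$. The hard plants are controllable when $m\ge n$. When $m<n$, they are stabilizable but not controllable.

## 5. The cost of missing experiments for well-conditioned systems

The plants in Theorem 2 have norms that tend to infinity. This section shows that missing experiments remain expensive for bounded plants that are easy to control.

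Let $m=n$ and $a\ge2$, and let all weights be identity matrices. Let $\mathcal P_a$ be the class of plants with
$$\|A(k)\|\le a,\qquad\|B(k)-I\|\le\tfrac12\qquad\text{for all }k.$$
One input steers any state to zero, so $|x_0|^2\le J^*(x_0)\le(1+4a^2)|x_0|^2$. The design may know $a$. Throughout, $l=n+r$ with $0\le r<n$.

### 5.1. Upper bound

**Theorem 3.** *Let $r\ge1$ and $T=\min\{N,\lfloor n/r\rfloor+2\}$. For every plant in $\mathcal P_a$ and every $x_0$, Algorithm 1 satisfies*
$$\mathbb EJ(x_0)\le9T^2a^{2T}|x_0|^2.$$

*Proof.* By Lemma 1, it suffices to bound $\mathbb EJ_S(x_0)$ for $|x_0|=1$. If $T=N$, the zero input costs at most $2a^{2N}$. So assume $T=\lfloor n/r\rfloor+2$. Then $T\ge3$ and $rT-n-1\ge r$. The value $J_S$ is continuous in the plant, so by Fatou's lemma we may also assume that every $A(k)$ is invertible.

Put $\Phi_k=A(k-1)\cdots A(0)$ and $L_k=a^{k+1}\Phi_{k+1}^{-1}B(k)$. Then $L_kL_k^T\succeq I/4$. The inputs $u(k)=a^{k+1}S_kw_k$, $k<T$, produce
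$$x(T)=\Phi_T\Big(x_0+\sum_{k<T}L_kS_kw_k\Big).$$

Realize $S_k$ as $C_k(C_k^TC_k)^{-1/2}$, with independent standard Gaussian $C_k\in\mathbb R^{n\times r}$. Define
$$\Sigma=\sum_{k<T}L_kS_kS_k^TL_k^T,\qquad\tilde\Sigma=\sum_{k<T}L_kC_kC_k^TL_k^T.$$
The matrix $C_k^TC_k$ is independent of $S_k$ and has mean $nI_r$. Thus $\mathbb E[\tilde\Sigma\mid S]=n\Sigma$. Since $rT\ge n$, both matrices are almost surely invertible.

The shortest $w=(w_0,\dots,w_{T-1})$ that gives $x(T)=0$ has $|w|^2=x_0^T\Sigma^{-1}x_0$. By convexity of the matrix inverse and Lemma A2,
$$\mathbb E|w|^2\le n\,\mathbb E\,x_0^T\tilde\Sigma^{-1}x_0\le\frac{4n}{rT-n-1}\le4T.$$

Use these inputs, followed by zero inputs. Then $|x(k)|\le a^k(1+\frac32\sqrt T|w|)$ for $k<T$, and the state vanishes afterwards. Since $a\ge2$, the total cost is at most
$$a^{2T}\big(\tfrac23+\tfrac32T|w|^2+|w|^2\big).$$
Its mean is at most $a^{2T}(\frac23+6T^2+4T)\le9T^2a^{2T}$. ∎

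### 5.2. Lower bound

The lower bound follows the eigenvalues of a cost-to-go matrix that accounts for the remaining uncertainty. The next lemma shows that one backward step removes at most $r$ dimensions from this matrix, and it bounds the loss of volume in the others. Fix $\varepsilon=1/10$.

**Lemma 2.** *Let $P\succeq0$ be $n\times n$, with $t=\operatorname{tr}(P)/n>0$. Let $\bar E\in\mathbb R^{n\times2n}$ satisfy $\|\bar E\|\le3/2$, and let $Z\in\mathbb R^{2n\times(n+r)}$ have orthonormal columns. Define $M$ and $P'$ by*
$$M=\bar E^TP\bar E+\varepsilon^2t\,(I-ZZ^T),\qquad \xi^TP'\xi=\min_{v\in\mathbb R^n}\begin{bmatrix}\xi\\v\end{bmatrix}^TM\begin{bmatrix}\xi\\v\end{bmatrix}.\tag{9}$$
*Then $\operatorname{tr}P'\le4\operatorname{tr}P$, and for $r<j\le n$,*
$$\pi_{j-r}(P')\ge(\varepsilon^2/16)^n\,t^{-r}\,\det(\bar EZZ^T\bar E^T)\,\pi_j(P).$$

*Proof.* Complete $Z$ to an orthogonal matrix $[Z\;Z_\perp]$, and put
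$$U=\begin{bmatrix}\bar E\\Z_\perp^T\end{bmatrix},\qquad D=\operatorname{diag}(P,\ \varepsilon^2tI_{n-r}).$$
Then $M=U^TDU$ and $\|U\|^2\le4$. A Schur complement gives $\det(UU^T)=\det(\bar EZZ^T\bar E^T)$.

The nonzero eigenvalues of $M$ are those of $D^{1/2}UU^TD^{1/2}$. Compress the latter matrix to the span of the top $j$ eigenvectors of $P$ and the last $n-r$ coordinates. This subspace is invariant under $D$ and has codimension $n-j$. By interlacing, the compression of $UU^T$ to it has determinant at least $4^{-(n-j)}\det(UU^T)$. Interlacing again gives
$$\pi_{n+j-r}(M)\ge\pi_j(P)\,(\varepsilon^2t)^{n-r}\,4^{-n}\det(UU^T).\tag{10}$$

The matrix $M-\operatorname{diag}(P',0)$ is positive semidefinite. It vanishes on the graph of a linear minimizer in (9), so its rank is at most $n$. Hence $\operatorname{tr}P'\le\operatorname{tr}M\le4nt$, and Weyl's inequality gives $\lambda_{n+i}(M)\le\lambda_i(P')$. By the arithmetic–geometric mean inequality,
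$$\pi_{n+j-r}(M)\le\pi_n(M)\,\pi_{j-r}(P')\le(4t)^n\,\pi_{j-r}(P').$$
Combining this with (10) proves the lemma. ∎

**Theorem 4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $1\le T\le N$ be an integer with $rT<n$. For every design with $n+r$ experiments, there are a plant in $\mathcal P_a$ and a state $x_0\ne0$ such that*
$$|x(T)|\ge\big(c^{\,n/(n-rT)}\,a\big)^T|x_0|$$
*with probability at least $1-2^{-T}$ over the seed.*

*Proof.* For $k<T$, let $\Gamma_k\in\mathbb R^{n\times2n}$ be independent matrices with independent $\mathcal N(0,\varepsilon^2/n)$ entries. Define the plant by
$$[A(k)/a\;\;B(k)]=[0\;\;I]+\Gamma_k.$$
For $k\ge T$, take $A(k)=0$ and $B(k)=I$. Draw $x_0\sim\mathcal N(0,I/n)$. The plant, the initial state and the seed are independent.

Let $\mathcal G$ be the event that $\|\Gamma_k\|\le1/2$ for all $k<T$. On $\mathcal G$, the plant belongs to $\mathcal P_a$. Since $\mathbb E\|\Gamma_k\|\le\varepsilon(1+\sqrt2)<1/4$, Markov's inequality gives $\mathbb P(\mathcal G)\ge2^{-T}$. We condition on $\mathcal G$ only at the end.

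Let $Z_k$ contain the orthonormal queries at time $k$, in the coordinates $(ax,u)$. Put
$$\bar E_k=[0\;\;I]+\Gamma_kZ_kZ_k^T,\qquad Y_k=\bar E_kZ_k.$$
Set $\bar P_T=I$. Obtain $M_k$ and $\bar P_k$ from $(\bar P_{k+1},\bar E_k,Z_k)$ by the formulas (9), which make sense without the norm and trace assumptions. These matrices are $\mathcal D$-measurable. Write $t_k=\operatorname{tr}(\bar P_k)/n$.

*(i) The final state is rarely much smaller than the recursion predicts.* Put
$$\xi_k=a^{-k}x(k),\qquad z_k=(\xi_k,\ a^{-k-1}u(k)),\qquad V_k=\xi_k^T\bar P_k\xi_k.$$
Then $\xi_{k+1}=([0\;I]+\Gamma_k)z_k$. Let $\mathcal F_k$ be generated by $\mathcal D$, $x_0$ and $\Gamma_0,\dots,\Gamma_{k-1}$. The vector $z_k$ is $\mathcal F_k$-measurable.

By Lemma A1, given $\mathcal F_k$, the vector $\xi_{k+1}$ is Gaussian with mean $\bar E_kz_k$ and covariance $(\varepsilon^2/n)|(I-Z_kZ_k^T)z_k|^2I$. Therefore
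$$\mathbb E[V_{k+1}\mid\mathcal F_k]=z_k^TM_kz_k\ge V_k,\qquad \mathbb E[V_0\mid\mathcal D]=t_0.$$
Applying Lemma A3 conditionally $T+1$ times gives
$$\mathbb E[V_T^{-1/4}\mid\mathcal D]\le3^{T+1}t_0^{-1/4}\le9^Tt_0^{-1/4}.$$
With $c_1=144^{-4}$, Markov's inequality yields
$$\mathbb P(V_T<c_1^Tt_0)\le16^{-T}.\tag{11}$$

*(ii) The answers have large volume.* For $i\le n$, let $\delta_{k,i}$ be the distance of the $i$-th column of $Y_k$ from the span of the preceding columns. Condition on everything observed before the corresponding query. Then $\delta_{k,i}$ is the norm of a Gaussian vector whose second moment is at least
$$\sigma_i^2=\varepsilon^2(n-i+1)/n.$$
By Lemma A3, the conditional mean of $(\delta_{k,i}/\sigma_i)^{-1/2}$ is at most $3$.

Put $\Delta=\prod_{k<T}\det(Y_kY_k^T)$. The Cauchy–Binet formula gives $\Delta\ge\prod_{k,i}\delta_{k,i}^2$. Also, $\prod_i\sigma_i^2=\varepsilon^{2n}n!/n^n\ge(\varepsilon^2/e)^n$. Conditioning successively in the order of the queries, we obtain
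$$\mathbb E\Delta^{-1/4}\le3^{nT}(\varepsilon^2/e)^{-nT/4}.$$
With $c_2=\varepsilon^2/(48^4e)$, it follows that
$$\mathbb P(\Delta<c_2^{nT})\le16^{-nT}\le16^{-T}.\tag{12}$$

*(iii) Volume survives the backward recursion.* Suppose that $\mathcal G$ holds and $\Delta\ge c_2^{nT}$. Then $\|\bar E_k\|\le3/2$. Apply Lemma 2 for $k=T-1,\dots,0$, with $j=n-r(T-1-k)>r$. By induction, $0<t_k\le4^T$, so $t_k^{-r}\ge4^{-rT}\ge4^{-n}$.

With $s=n-rT$ and $c_3=c_2\varepsilon^2/64$, we obtain $\pi_s(\bar P_0)\ge c_3^{nT}$. By the arithmetic–geometric mean inequality and $n/s\le2^{n/s}$,
$$t_0\ge\frac sn\,c_3^{nT/s}\ge(c_3/2)^{nT/s}.\tag{13}$$

*(iv) Choice of a fixed plant.* Markov's inequality gives $\mathbb P(|x_0|^2>16^T)\le16^{-T}$. Combine this with (11)–(13). On $\mathcal G$, outside an event of probability at most $3\cdot16^{-T}$,
$$|x(T)|^2=a^{2T}V_T\ge a^{2T}(c_1c_3/32)^{nT/s}|x_0|^2.$$
Conditionally on $\mathcal G$, this fails with probability at most $3\cdot8^{-T}<2^{-T}$. The conditioning does not affect the seed. Averaging therefore gives a fixed plant in $\mathcal P_a$ and a fixed $x_0\neq0$ with failure probability at most $2^{-T}$. Take $c=(c_1c_3/32)^{1/2}$. ∎

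To combine the two bounds, define the minimax cost with $n+r$ experiments by
$$\mathcal J=\inf_{\text{designs}}\ \sup_{\text{plants in }\mathcal P_a}\ \sup_{x_0\ne0}\ \frac{\mathbb EJ(x_0)}{|x_0|^2}.$$
Put $h=\min\{N,n/r\}$, with $h=N$ when $r=0$.

**Corollary 3.** *If $a\ge c^{-4}$ and $h\ge2$, then*
$$\tfrac12\,a^{h/4}\le\mathcal J\le9(h+2)^2a^{2h+4}.$$
*Moreover, $\log\mathcal J/(2h\log a)\to1$ as $a,h\to\infty$, uniformly in the other parameters. For $a\ge c^{-4}$, a cost bound on $\mathcal P_a$ that is independent of $N$ is possible with $n+1$ experiments and impossible with $n$.*

*Proof.* The upper bound follows from Theorem 3 when $r\ge1$, and from the zero input when $r=0$. For the lower bound, take $T=\lfloor h/2\rfloor\ge h/4$ in Theorem 4. Then $n/(n-rT)\le2$ and $c^2a\ge\sqrt a$.

For the limit, fix $\delta\in(0,1)$ and take $T=\lfloor(1-\delta)h\rfloor$. Theorem 4 gives
$$\log\mathcal J\ge2T(\log a+\delta^{-1}\log c)-\log2.$$
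Let $a,h\to\infty$ and then $\delta\downarrow0$. For the last statement, note that $h=N$ when $r=0$ and $h\le n$ when $r=1$. If $n=1$, Theorem 1 covers the case of $n+1$ experiments. ∎

**Remark 2.** The constant $c$ is very small and has not been optimized. Theorem 4 is informative only for large $a$. The required size of $a$ in Corollary 3 does not depend on the dimension or the horizon.

## 6. Comparison of sample efficiency and examples

Table 1 places these results beside the closest earlier ones.

**Table 1.** Data requirements and guarantees for noise-free LQ control.

| Result | Data | Guarantee |
|---|---|---|
| LTV semidefinite programs [1, 3] | $n+m$ experiments | Optimal cost under a full-rank condition |
| LTI suboptimal design [5] | At least $n$ transitions | Test of a given cost level on given data |
| Theorems 1 and 2 | Any number $l$ of experiments | Exact minimax ratio $\rho_l$ |
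| Corollary 3 ($m=n$, class $\mathcal P_a$, large $a$, $h\ge2$) | $n+r$ experiments, $r<n$ | Minimax cost $a^{\Theta(h)}$ |

The following values come directly from the theorems.

**Example 1.** The linear example in [1] has $n=4$ and $m=1$, and it uses five experiments. In these dimensions, no method with four experiments guarantees any finite ratio over all plants.

**Example 2.** Let $n=4$ and $m=105$. Ratio $1$ requires $109$ experiments. Ratio $2$ requires exactly $59$, and ratio $10$ requires exactly $19$. With nine or fewer, no finite ratio is possible. A deterministic design needs all $109$ for any finite ratio.

**Example 3.** Let $n=m=100$ and $N=200$, and let $a\to\infty$ in $\mathcal P_a$. With $200$ experiments, the minimax cost is $O(a^2)$. With $110$, it lies between constant multiples of $a^{18}$ and $a^{24}$. With $101$, it lies between constant multiples of $a^{198}$ and $a^{204}$. With $100$, it is of order $a^{400}$, the same order as with no control.

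## 7. Conclusion

For noise-free data and a guarantee at every initial state, we have determined how far the ensemble size $n+m$ can be reduced. Over all plants, a reduction is possible only with randomization and only when $m\ge n+3$. In that case, open-loop experiments on random input subspaces achieve the exact minimax ratio, and adaptation brings no improvement. For well-conditioned plants with $m=n$ and a large norm bound, $n+1$ experiments give a horizon-independent cost. On long horizons, however, the cost with $n+r$ experiments is exponential in $n/r$.

We have not determined the smallest norm bound at which this exponential behavior begins, or the corresponding exponent for bounded plants with fewer inputs than states.

## Appendix A: Gaussian lemmas

We use two standard facts about a standard Gaussian matrix $C\in\mathbb R^{q\times p}$ with $q\ge p$. The matrix $C(C^TC)^{-1/2}$ is uniformly distributed among matrices with orthonormal columns and is independent of $C^TC$ [14]. Also, $\mathbb E\|C\|\le\sqrt p+\sqrt q$ [15]. The following lemmas are also of a standard kind, and we include their short proofs.

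**Lemma A1.** *Let $\Gamma_k$ be finitely many independent matrices with independent $\mathcal N(0,\sigma^2)$ entries, independent of the seed. Suppose that they are queried adaptively, with orthonormal queries for each $k$. After any fixed total number of queries, let $Z_k$ contain those made to $\Gamma_k$. Given the seed and the answers, the $\Gamma_k$ are independent, and $\Gamma_k$ has the law of*
$$\Gamma_kZ_kZ_k^T+\Gamma_k'(I-Z_kZ_k^T).$$
*Here the first term is known and $\Gamma_k'$ is a fresh copy. In particular, each answer is $\mathcal N(0,\sigma^2I)$ given the past.*

*Proof.* Use induction on the number of queries. Given the past, the next index $k$ and the next unit vector $z\perp\operatorname{range}Z_k$ are fixed. The answer $\Gamma_k'z$ is independent of $\Gamma_k'(I-Z_kZ_k^T-zz^T)$ and of the other fresh copies. ∎

**Lemma A2.** *Let $C\in\mathbb R^{p\times q}$ with $q\ge p$, and let $y$ be a fixed unit vector.*

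*(a) If $C$ is standard Gaussian, then $y^T(CC^T)^{-1}y$ has the law of $1/\chi^2_{q-p+1}$. Its mean is $1/(q-p-1)$ when $q\ge p+2$.*

*(b) If $q\ge p+2$ and the columns of $C$ are independent centered Gaussian vectors with covariances $\succeq I$, then the mean is at most $1/(q-p-1)$.*

*Proof.* Rotate so that $y=e_1$. The reciprocal of $e_1^T(CC^T)^{-1}e_1$ is the squared distance of the first row of $C$ from the span of the other rows. This proves (a).

For (b), write $C=C_0+C_1$, with $C_0$ standard Gaussian and independent of $C_1$. Given $C_1$ and the other rows, the squared distance is a noncentral chi-square variable with $q-p+1$ degrees of freedom. It stochastically dominates the central one. ∎

**Lemma A3.** *Every Gaussian vector $g$, with any mean and covariance, satisfies*
$$\mathbb E|g|^{-1/2}\le3\,(\mathbb E|g|^2)^{-1/4},$$
*where negative powers of zero are $+\infty$.*

*Proof.* We may assume $\mathbb E|g|^2=1$. Then $|g|^2$ is a convex combination of squares of scalar Gaussian variables with second moment one. By convexity of $s\mapsto s^{-1/4}$, it suffices to treat $g\sim\mathcal N(\mu,\sigma^2)$ with $\mu^2+\sigma^2=1$. The case $\sigma=0$ is trivial.

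Otherwise, the density of $g$ is at most $1$ on $[-\frac12,\frac12]$. This is clear for $\sigma\ge\frac12$. For $\sigma<\frac12$, the interval lies at distance more than $\frac13$ from $\mu$, and a Gaussian density at distance $d$ from its mean is at most $1/(d\sqrt{2\pi e})$. Thus $|g|$ stochastically dominates a uniform variable on $[0,\frac12]$, which gives $\mathbb E|g|^{-1/2}\le2\sqrt2<3$. ∎
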